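# The Computational Complexity of 2D Parabolic Optimal Design Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether optimal design problems for the Dirichlet heat equation in a square can be solved with accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$ and in the length of the data. We prove that, unless P = NP, no method can do this in Šverák's class of domains whose complement has at most $N$ components. This holds for every fixed $N$, already for the compliance with a nonnegative source and a constant price of area. For the identification functional with a general target it holds with or without a bound on $N$. For the finite element version of that functional, under the Exponential Time Hypothesis, exhaustive search is optimal up to the constant in the exponent. In contrast, if the number of holes is free, the compliance problem with nonnegative source and zero initial datum is solved in polynomial time by a level set algorithm.

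## 1 Introduction

We study the cost of finding the best domain for a heat equation. M. Cea and E. Zuazua [6], extending the elliptic result of [8], proved that limits of finite element optimal shapes are optimal in the class of V. Šverák [24]. They left open how to find the discrete optimal shapes among the enormous number of candidates, and they tested, without a convergence proof, an iteration that adds and removes triangles. Our subject is the underlying question: can any method, with any discretization, reach a nearly optimal shape at polynomial cost?

The setting is the following.

- $\mathcal C=(0,1)^2$, and $\mathcal O^\infty$ is the family of its open subsets.
- For $1\le N<\infty$, $\mathcal O^N$ consists of those $\Omega$ for which $\overline{\mathcal C}\setminus\Omega$ has at most $N$ connected components.
- The state $u_\Omega$, extended by zero, is the variational solution of
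$$u_t-\Delta u=f\ \text{ in }(0,1)\times\Omega,\qquad u(t)\in H^1_0(\Omega),\qquad u(0)=0. \tag{1}$$

We treat two functionals.

- The first is
$$J(\Omega)=\lambda|\Omega|-\int_0^1\!\!\int_{\mathcal C}g\,u_\Omega\,dx\,dt. \tag{2}$$
For $g=f$ it balances the compliance against the area.
- The second measures the misfit to a target $u_d$, as in shape identification:
$$J^{id}(\Omega)=\frac12\int_0^1\!\!\int_{\mathcal C}|\nabla(u_\Omega-u_d)|^2\,dx\,dt. \tag{3}$$

These are the two examples of [6], put in a form for which the empty set is not automatically optimal. For either of them the continuous problem is to compute
$$\mathcal I^N=\inf_{\Omega\in\mathcal O^N}J(\Omega),\qquad 1\le N\le\infty. \tag{4}$$

We discretize it as in [6], on a particular family of meshes.

- $\mathcal T_1$ is a fixed triangulation of $\mathcal C$ by acute triangles with rational vertices. For $h=2^{-l}$, $\mathcal T_h$ is its $l$-th uniform refinement.
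- A set $S\subset\mathcal T_h$ is identified with the interior of the union of its closed triangles. These domains form $\mathcal O_h$, and $\mathcal O_h^N=\mathcal O_h\cap\mathcal O^N$.
- Let $\Delta t=1/M$, $t_k=k\Delta t$ and $a(u,v)=\int\nabla u\cdot\nabla v$. Let $f^k$ be the mean of $f$ on $(t_{k-1},t_k]$. Starting from $u^0=0$, we find $u^k$ in the P1 space $X_h\subset H^1_0(\Omega)$ from
$$(u^k-u^{k-1},v)+\Delta t\,a(u^k,v)=\Delta t\,(f^k,v)\qquad\forall v\in X_h. \tag{5}$$
- The discrete state $u_{h,\Omega}$ equals $u^k$ on $(t_{k-1},t_k]$. Inserting it in (2) and (3) defines $J_h$ and $J_h^{id}$.

The discrete problem, again for either functional, is to compute
$$\mathcal I_h^N=\min_{\Omega\in\mathcal O_h^N}J_h(\Omega). \tag{6}$$

Our main result is that the continuous problem (4) is NP-hard to solve with inverse polynomial accuracy. This holds for the compliance with $f\ge0$ and every finite $N$ (Theorem 1). It also holds for (2) with a sign-changing weight and for (3) with a general target, for every $N\le\infty$ (Theorem 2). In the latter two cases, under the Exponential Time Hypothesis, (6) requires time $2^{c/h^2}$ in the worst case (Theorem 3).

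If instead $f,g\ge0$ and $N=\infty$, then (2) can be minimized in polynomial time (Theorem 4). So for the compliance, the bound on the number of holes, which provides compactness, is exactly what makes the problem hard.

The closest convergence results we know concern stationary or locally optimal designs. Deckelnick, Herbert and Hinze [12, 13] treat steepest descent for elliptic shape optimization, and Chambolle, Mazari-Fouquer and Privat [7] treat thresholding schemes. Some elliptic free boundary problems have convex reformulations [5]. NP-hardness is known for finite-dimensional design models in which the equations are part of the input [1]. We know of no such result for (4), where the equation and the container are fixed and the competitors are open sets of arbitrary roughness. Theorem 2 also contrasts with the Poisson equation, for which, when $f\ge0$ and $N=\infty$, the closure of the set of states is convex [9].

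Section 2 collects tools from complexity theory, probability and plane topology. Section 3 gives two properties of the scheme (5). Section 4 proves the lower bounds. Section 5 presents the algorithm and its convergence, and Section 6 discusses the scope of the results.

## 2 Preliminaries

The letters $c,C$ denote positive constants that depend at most on $\mathcal T_1$.

### 2.1 Polynomial methods

*Rational data* consist of a rational $\lambda\in[0,1]$ and functions $f,g$ bounded by $1$. These functions take constant rational values on the cells of a uniform space-time grid and are listed cell by cell. A target $u_d$ is piecewise constant in time and P1 in space, has rational nodal values, and satisfies $\|\nabla u_d\|_{L^2}\le1$.

**Definition 1.** *A polynomial method for (4) is an algorithm that, given rational data and an integer $k$, returns a number within $1/k$ of $\mathcal I^N$ in time polynomial in $k$ and in the length of the data.*

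We use two classical facts.

- *Steiner trees* ([16], [17, ND13], [20]). Given $n$ in unary and a subset of $\{1,\dots,n\}^2$, it is NP-hard to find the least number of edges of a connected subgraph of the square grid that contains this subset.
- *Independent sets* ([17], [21]). It is NP-hard to find the largest size $\alpha(G)$ of a set of pairwise non-adjacent vertices in a graph $G$ with $n$ vertices. Under the Exponential Time Hypothesis (ETH), there is $c_0>0$ such that this cannot be done in time $O(2^{c_0n})$.

Here ETH is the assertion that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$.

### 2.2 The heat equation and Brownian paths

Let $W$ be planar Brownian motion with generator $\Delta$ and $W_0=0$. Write $W[0,t]$ for its range up to time $t$. For every open $\Omega$ the Dirichlet semigroup is given by [15, Section 4.4]
$$P_t^\Omega\phi(x)=\mathbf E\big[\phi(x+W_t);\ x+W[0,t]\subset\Omega\big], \tag{7}$$
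and $u_\Omega(t)=\int_0^tP^\Omega_{t-s}f(s)\,ds$. The kernel $p_t^\Omega$ is symmetric, increases with $\Omega$, and is at most $1/(4\pi t)$. Moreover,
$$\mathbf P(\operatorname{diam}W[0,t]\ge r)\le Ce^{-cr^2/t}. \tag{8}$$

Consider (2) on a square of side $\mathcal L$ with final time $\mathcal L^2$. By parabolic scaling it equals $\mathcal L^6$ times the functional on the unit square with price $\lambda\mathcal L^{-4}$. In our reductions we may therefore work on squares of polynomial size.

### 2.3 Planar continua

A continuum is a nonempty compact connected set.

**Lemma 1.** ([23, Chapter V]) *Let $X$ be a compact metric space.*

(a) *If no connected subset of $X$ meets both of the closed sets $A,B\subset X$, then $X$ is a disjoint union of two compact sets containing $A$ and $B$ respectively.*

(b) *If $X$ is connected and $F\subsetneq X$ is closed, every component of $F$ meets the boundary of $F$ in $X$.*

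The next estimate is known (see [3]). We include its short proof.

**Lemma 2.** *Let $K\ni p,q$ and $K'\ni p',q'$ be planar continua. Then*
$$|K-K'|\ge|\det(q-p,q'-p')|,$$
*where $K-K'$ is the set of differences.*

*Proof (of Lemma 2).* Assume that $v=q-p$ and $v'=q'-p'$ are independent. By passing to closed $\delta$-neighbourhoods and letting $\delta\to0$, we may assume that the two pairs of points are joined by paths $\gamma$ in $K$ and $\gamma'$ in $K'$.

The map $(s,t)\mapsto\gamma(s)-\gamma'(t)$ induces a map from $\mathbf R^2/\mathbf Z^2$ to $\mathbf R^2/(\mathbf Zv+\mathbf Zv')$. Straightening the paths deforms it into a homeomorphism, so it has degree $\pm1$ and is onto. Hence $K-K'$ projects onto a torus of area $|\det(v,v')|$. $\square$

## 3 Two properties of the numerical scheme

We first show that a given mesh domain can be evaluated at polynomial cost.

**Lemma 3.** *Let $h\le H$, $\Omega\in\mathcal O_H$ and $|f|,|g|\le1$. Then*
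$$|J(\Omega)-J_h(\Omega)|\le\|u_\Omega-u_{h,\Omega}\|_{L^2((0,1)\times\mathcal C)}\le C(h/H+\Delta t).$$

*Proof (of Lemma 3).* Let $R$ be the inverse Dirichlet Laplacian on $L^2(\Omega)$ and $R_h$ its Galerkin approximation. We claim that $\|R-R_h\|\le Ch/H$. Both operators are bounded by $C$, so we may assume $h\le H/16$.

Let $z=R\phi$. For a vertex $p$ of $\mathcal T_H$, let $\varphi_p^H$ be its hat function and $\Sigma_p=\{\varphi_p^H>0\}$. Choose a smooth $\chi_p$ equal to $1$ where $\varphi^H_p\ge1/4$ and to $0$ where $\varphi_p^H\le1/8$, with $|D^j\chi_p|\le CH^{-j}$ for $j\le2$.

Let $z_p$ be the mean of $z$ on $\Sigma_p$ if $p\in\Omega$, and $z_p=0$ otherwise. In the second case $z$ vanishes on an edge through $p$. Thus $y_p=\chi_p(z-z_p)$ belongs to $H_0^1(\Sigma_p\cap\Omega)$, and Poincaré's inequality gives
$$H\|\Delta y_p\|_{L^2(\Sigma_p\cap\Omega)}\le C\big(\|\phi\|_{L^2(\Sigma_p)}+\|\nabla z\|_{L^2(\Sigma_p)}\big).$$

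The components of $\Sigma_p\cap\Omega$ are simple polygons, of finitely many shapes up to similarity. On a fixed simple polygon, $\|y\|_{H^{3/2}}\le C\|\Delta y\|_{L^2}$ for $y\in H_0^1$ [19]. The nodal interpolant satisfies $\|\nabla(y-I_hy)\|_{L^2}\le Ch^{1/2}\|y\|_{H^{3/2}}$ [14]. After scaling,
$$\|\nabla(y_p-I_hy_p)\|_{L^2}\le C(h/H)^{1/2}H\|\Delta y_p\|_{L^2}.$$
Each fine triangle lies in some set $\{\chi_p=1\}$, where $z-I_hz=y_p-I_hy_p$. Summing over $p$,
$$((R-R_h)\phi,\phi)=\|\nabla(z-R_h\phi)\|^2\le\|\nabla(z-I_hz)\|^2\le C(h/H)\|\phi\|^2.$$
This proves the claim, since $R-R_h$ is self-adjoint.

Now let $u=u_\Omega$, let $\bar u^k$ be its mean on $(t_{k-1},t_k]$, and put $e^k=u(t_k)-u^k$. We average the equation $Ru_t+u=Rf$ and subtract its discrete counterpart:
$$R_h\frac{e^k-e^{k-1}}{\Delta t}+e^k=(R-R_h)\Big(f^k-\frac{u(t_k)-u(t_{k-1})}{\Delta t}\Big)+u(t_k)-\bar u^k=:r^k.$$
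Multiply by $e^k$ and sum. Since $R_h\ge0$ and $e^0=0$, we get $\sum\|e^k\|^2\le\sum\|r^k\|^2$. The energy estimate $\|u_t\|_{L^2(L^2)}\le\|f\|_{L^2(L^2)}$ gives $\Delta t\sum\|r^k\|^2\le C(h/H+\Delta t)^2$. It also bounds by $C\Delta t$ the error made in replacing $u(t)$ by $u(t_k)$. $\square$

The second property is positivity. Let $\varphi_i$ be the hat functions of $\mathcal T_h$. Since the triangles are acute,
$$a(v,\varphi_i)=\sum_{j\sim i}\omega_{ij}(v_i-v_j),\qquad c\le\omega_{ij}\le C, \tag{9}$$
for every P1 function $v$. This yields the discrete maximum principle: if $a(v,\varphi_i)\le0$ on a set of interior nodes, then on that set $v$ is at most its largest value at the adjacent nodes outside it.

Let $\mathcal M$ and $\mathcal A$ be the mass and stiffness matrices on the interior nodes of $\mathcal C$, and let $\mathcal B=\mathcal M+\Delta t\,\mathcal A$. We fix $C_0$ so that
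$$\Delta t\ge C_0h^2 \tag{10}$$
implies $\mathcal B_{ij}\le-c\Delta t$ for adjacent nodes. Write $\mathcal B_\Omega^{-1}$ for the inverse of the submatrix on the nodes of $\Omega$, extended by zero. Then (5) reads
$$u^k=\mathcal B_\Omega^{-1}(\mathcal Mu^{k-1}+F^k),\qquad F_i^k=\Delta t\,(f^k,\varphi_i). \tag{11}$$

**Lemma 4.** *Assume (10). Each entry of $\mathcal B_\Omega^{-1}$ has the form $\sum_\gamma m_\gamma\mathbf 1_{\{\gamma\subset\Omega\}}$, where $\gamma$ runs over sets of nodes and $m_\gamma\ge0$ does not depend on $\Omega$. If $i$ and $j$ are joined by a path of $l$ edges with all its nodes in $\Omega$, then $(\mathcal B_\Omega^{-1})_{ij}\ge c^{\,l+1}$.*

*Proof (of Lemma 4).* Write $\mathcal B=\mu(I-P)$, where $\mu=C\Delta t$ exceeds the largest eigenvalue of $\mathcal B$. Then $P$ has nonnegative entries and norm less than $1$, and $P_{ij}\ge c$ on edges. Both assertions follow from the Neumann series of the submatrix, whose entries are sums over walks through nodes of $\Omega$. $\square$

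## 4 Complexity of optimal shapes

### 4.1 The compliance with a bounded number of holes

**Theorem 1.** *Fix $1\le N<\infty$. Unless P = NP, there is no polynomial method for (4) with the functional (2), even for data with $g=f\ge0$.*

Over a short time, a cold curve absorbs an amount of heat proportional to its length (see [4] for smooth boundaries). We create regions that are worth removing. The bound on the number of holes then forces us to join them by cuts, and the best cuts form a Steiner tree. The main point is to show that no rough set does better.

*Proof (of Theorem 1).*

**Step 1. The data.** Take an instance of the Steiner problem in $\{1,\dots,n\}^2$, with $n$ large. After a translation, one of the given points is $(1,y_0)$. Add to the grid graph a vertex $o=(0,y_0)$ joined to that point, and $N-1$ isolated vertices $(n+i,1)$, $1\le i<N$.

Let $b$ be the least number of edges needed to connect $o$ and the given points. Then $b-1$ is the number sought. Set
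$$m=n+N+1,\qquad\rho=m^{11},\qquad L=m^{15},\qquad\lambda=m^{-4}L^{-2}.$$
Note that $b\le2m^2$.

We dilate the graph by $L$ and work in $\mathcal C=(0,mL)^2$. Let $Z$ be the union of the closed squares of side $2\rho$ centred at the given points and at the isolated vertices. Let $\Gamma$ be the union of $Z$, $\partial\mathcal C$ and all the edges, and let $d$ be the distance to $\Gamma$ in the maximum norm. For $0<t<1$ put
$$f=0\ \text{ on }Z,\qquad f=1/L\ \text{ on }\{d<m\}\setminus Z,\qquad f=1\ \text{ on }\{d\ge m\},$$
and put $f=0$ for $t>1$. After scaling, these are rational data of polynomial length.

Given $\Omega$, let $K=\overline{\mathcal C}\setminus\Omega$. By (7), the compliance of $\mathcal C$ exceeds that of $\Omega$ by
$$\ell(K)=\int_0^1(1-t)\,\mathbf E\int_{K-W[0,t]}f(x)f(x+W_t)\mathbf 1_{\{x+W[0,t]\subset\mathcal C\}}\,dx\,dt.$$
Define
$$D(\Omega):=L\big(J(\Omega)-J(\mathcal C)+\lambda|Z|\big)=L\ell(K)+m^{-19}\big(|Z\setminus K|-|K\setminus Z|\big).$$
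We shall prove that
$$\inf_{\mathcal O^N}D=\kappa b+O(1/m),\qquad\kappa=\frac{16}{15\sqrt\pi}. \tag{12}$$
By Lemma 3, $J(\mathcal C)$ can be computed with any inverse polynomial accuracy. Hence (12) shows that a polynomial method would give $b$ in polynomial time.

Let $\beta_t$ be the width of $W[0,t]$ in a given direction. The reflection principle gives $\mathbf E\beta_t=4\sqrt{t/\pi}$, so $\int_0^1(1-t)\mathbf E\beta_t\,dt=\kappa$. Let $\mathcal E$ be the event $\operatorname{diam}W[0,1]<m$. By (8),
$$\kappa_m:=\int_0^1(1-t)\,\mathbf E[\beta_t;\mathcal E]\,dt=\kappa+O(e^{-m}),$$
and $\kappa_m$ does not depend on the direction. We take the direction orthogonal to a diameter of a continuum $K'$. Lemma 2 then gives
$$\int_0^1(1-t)\,\mathbf E\big[\,|K'-W[0,t]|\,;\mathcal E\big]\,dt\ge\kappa_m\operatorname{diam}K'. \tag{13}$$

**Step 2. The upper bound.** Let $K$ be the union of $\partial\mathcal C$, $Z$ and an optimal tree. It has $N$ components, and $D=L\ell(K)$.

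On $\mathcal E$, a path that meets $K$ stays where $f\le1/L$. The starting points of the paths that meet a given edge fill an area at most $(L+m)\beta_t$. The starting points outside $Z$ of the paths that meet $Z$ fill an area at most $Cm^2\rho m=Cm^{14}$. Therefore
$$L\ell(K)\le L^{-1}\big(\kappa b(L+m)+Cm^{14}\big)+L(mL)^2\,\mathbf P(\mathcal E^c)\le\kappa b+C/m.$$

**Step 3. Location of a competitor.** Let $\Omega\in\mathcal O^N$ satisfy $D(\Omega)\le\kappa b+1$. On $\mathcal E$, a path that meets $\{d\ge2m\}\cap\mathcal C$ stays in the part of $\mathcal C$ where $f=1$. Counting only paths that start in $K$, we obtain $|K\cap\{d\ge2m\}|\le4\ell(K)$. Since $|\{d<2m\}\setminus Z|\le Cm^{18}$, it follows that
$$D(\Omega)\ge(1-4\lambda)L\ell(K)+m^{-19}|Z\setminus K|-C/m. \tag{14}$$
In particular $\ell(K)\le Cm^2/L$. Also $K$ meets every square of $Z$, since otherwise $D(\Omega)\ge4m^3-1$.

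Suppose that a component of $K$ meets both $\Gamma$ and $\{d>3m\}$. By Lemma 1(b) it contains a continuum of diameter at least $m$ in $\{d\ge2m\}$. Then (13) gives $\ell(K)\ge\kappa_mm$, a contradiction. So every component of $K$ that meets $\Gamma$ lies in $U=\overline{\mathcal C}\cap\{d\le3m\}$.

The set $U$ has $N$ components: one for each isolated vertex, and a main one containing $\partial\mathcal C$. Each contains a component of $K$, and $K$ has at most $N$ components. Consequently the component $K_0\supset\partial\mathcal C$ meets the squares of all the given points.

**Step 4. The lower bound.** For an edge $e$, let $R_e$ be the closed rectangle of width $6m$ and length $L-4\rho$ centred on $e$. The main component of $U$ is the union of these rectangles and of pairwise disjoint compact sets $U_v$, one for each non-isolated vertex $v$. The set $U_v$ meets only the rectangles of the edges at $v$, each in a short side. It contains the square at $v$ if there is one, and $U_o\supset\partial\mathcal C$.

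Call $e$ *used* if $K_0\cap R_e$ contains a continuum $K_e$ that meets both short sides. Let $V_0$ be the set of vertices linked to $o$ by used edges. For each edge leaving $V_0$, Lemma 1(a) splits $K_0\cap R_e$ into two disjoint compact parts, one for each short side.

This splits $K_0$ into two disjoint compact sets. The first consists of its parts in the sets $U_v$ with $v\in V_0$, in the rectangles with both ends in $V_0$, and on the $V_0$ side of the edges leaving $V_0$. The second is the rest, and it is empty because $K_0$ is connected. Hence all the given points belong to $V_0$, and at least $b$ edges are used.

On $\mathcal E$, the sets $K_e-W[0,t]$ are pairwise disjoint. The paths that meet $K_e$ stay in $\mathcal C\setminus Z$, where $f\ge1/L$. By (13),
$$L\ell(K)\ge\kappa_mb\,(1-4\rho/L)\ge\kappa b-C/m.$$
Together with (14) and Step 2, this proves (12). $\square$

### 4.2 Sign-changing weights and shape identification

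**Theorem 2.** *Fix $1\le N\le\infty$. Unless P = NP, there is no polynomial method for (4) in either of the following cases:*

(a) *the functional (2), with $\lambda=0$, $f\ge0$ and $g$ of arbitrary sign;*

(b) *the functional (3), with $f\ge0$ and an arbitrary target.*

The combinatorial pattern is that of the multicut problem in a star [18]. We place one small source at each vertex of a graph and reward the heat it sends to a common hub. In separate time intervals we penalize the heat exchanged by adjacent vertices. The semigroup property shows that two sources which both reach the hub must reach each other.

*Proof (of Theorem 2).*

**Step 1. An auxiliary functional.** Let $G$ have vertices $1,\dots,n$ and edge set $E$, with $n$ large. Set $\sigma=n^{-2}$, $r=n^{-3}$ and $L=n^{32}$. We work in $\mathcal C=(-L,L)\times(0,2L)$, with
$$B=[0,\tfrac1n]\times[1,1+\tfrac1n],\qquad D_i=[\tfrac in,\tfrac in+r]\times[0,r].$$
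Put
$$Q_s^\Omega(A,A')=\int_0^s(s-t)(\mathbf 1_A,P_t^\Omega\mathbf 1_{A'})\,dt,\qquad z_\Omega=\int_0^1(1-t)P_t^\Omega\mathbf 1_B\,dt,$$
and $X_i(\Omega)=Q_1^\Omega(D_i,B)=\int_{D_i}z_\Omega$.

The Dirichlet kernel of the upper half-plane is $(4\pi t)^{-1}e^{-|x-y|^2/4t}(1-e^{-x_2y_2/t})$. So for the half-plane, $z$ is comparable to $\sigma x_2$ on the squares $D_i$. By (8), passing to $\mathcal C$ changes $z$ by at most $Ce^{-cL^2}$. Hence
$$z_{\mathcal C}\le C\sigma r\ \text{ on }D_i,\qquad cn^{-11}\le X_i(\mathcal C)\le Cn^{-11}. \tag{15}$$

Using Lemma 3, compute rationals $\bar X_i$ with $X_i(\mathcal C)\le\bar X_i\le(1+n^{-2})X_i(\mathcal C)$. Define
$$\theta_i=X_i(\Omega)/\bar X_i\in[0,1],\qquad\eta=Q_\sigma^{\mathcal C}(B,B)-Q_\sigma^\Omega(B,B)\ge0,$$
$$\Phi(\Omega)=-\sum_i\theta_i+n^{25}\sum_{ij\in E}\big(Q_4^\Omega(D_i,D_j)+\eta\big).$$

**Step 2. Every open set satisfies $\Phi\ge-\alpha(G)$.** Let $v_i=\int_0^1(1-t)P_t^\Omega\mathbf 1_{D_i}\,dt$. Then $0\le v_i\le1$ and $\int_Bv_i=X_i(\Omega)$. For $0<s<\sigma$, the semigroup property gives
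$$(v_i,P_s^\Omega v_j)\le\int_0^3(\mathbf 1_{D_i},P_t^\Omega\mathbf 1_{D_j})\,dt\le Q_4^\Omega(D_i,D_j).$$
Multiply by $\sigma-s$, integrate in $s$, and restrict the left side to $B\times B$. Since $v_i,v_j\le1$, replacing $p_s^\Omega$ by $p_s^{\mathcal C}$ there adds at most $\eta$.

For $\sigma/4\le s\le\sigma/2$ we have $p_s^{\mathcal C}\ge c/\sigma$ on $B\times B$, by comparison with a disc of radius $2/n$ and scaling. Therefore
$$Q_4^\Omega(D_i,D_j)+\eta\ge c\,\sigma X_i(\Omega)X_j(\Omega)\ge c\,n^{-24}\theta_i\theta_j.$$
For large $n$ this gives
$$\Phi(\Omega)\ge-\sum_i\theta_i+\sum_{ij\in E}\theta_i\theta_j\ge-\alpha(G). \tag{16}$$
For the last inequality, note that the middle expression is affine in each variable, so it attains its minimum on $\{0,1\}^n$. From any set of vertices we obtain an independent set by deleting one end of each edge it contains.

**Step 3. A domain in $\mathcal O^1$ with $\Phi\le-\alpha(G)+C/n$.** Let $I$ be a largest independent set and $\Omega=\mathcal C\setminus\bigcup_{j\notin I}D_j$. The removed squares touch $\partial\mathcal C$, so $\Omega\in\mathcal O^1$. Every edge has an end outside $I$, so all the terms $Q_4^\Omega$ vanish. By (8), $\eta\le Ce^{-cn^2}$.

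Let $a_j=(j/n,-r)$. The function $5r(x_2+r)/|x-a_j|^2$ is positive and harmonic in the upper half-plane, and is at least $1$ on $D_j$. On $D_i$, $i\ne j$, it is at most $40n^2r^2$. So a path starting in $D_i$, $i\in I$, hits a removed square before $\partial\mathcal C$ with probability at most $40n^{-3}$.

The strong Markov property and (15) give $z_{\mathcal C}-z_\Omega\le C\sigma rn^{-3}$ on $D_i$. Hence $\theta_i\ge1-Cn^{-2}$ for $i\in I$, which proves the bound.

**Step 4. Realization of $\Phi$.** Apart from the constant $n^{25}|E|Q_\sigma^{\mathcal C}(B,B)$, which Lemma 3 lets us compute, $\Phi$ is a sum of at most $n^2$ terms $-\gamma_kQ_{s_k}^\Omega(A_k,A_k')$. Here $s_k\le4$ and $|\gamma_k|\le n^{27}$. Set
$$f=\mathbf 1_{A_k},\qquad g=\gamma_k\mathbf 1_{A_k'}\qquad\text{for }kL<t<kL+s_k,$$
and $f=g=0$ at other times. These intervals lie in $(0,4L^2)$.

The contribution to $J$ of $f$ and $g$ in the same interval is the corresponding term of $\Phi$. Since $p_t^\Omega\le1/(4\pi t)$, pairs of different intervals contribute at most $Cn^4n^{27}/L=C/n$ in total, uniformly in $\Omega$. So, for every $N$, the infimum of $J$ on $\mathcal O^N$ determines $\alpha(G)$. Dividing $g$ by $n^{27}$ and scaling to the unit square proves (a).

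**Step 5. The identification functional.** Take the scaled data of (a). Let $u_d(t)$ be the P1 approximation on $\mathcal T_h$ of the solution of $-\Delta v=g(t)$ in $H_0^1(\mathcal C)$. Then $\|\nabla u_d\|_{L^2}\le1$, and $\|\nabla(v-u_d(t))\|_{L^2}\le Ch$ because the square is convex. With the source $hf$ in place of $f$, expanding the square in (3) gives
$$J^{id}(\Omega)=\tfrac12\|\nabla u_d\|_{L^2}^2+hJ(\Omega)+O(h^2), \tag{17}$$
uniformly in $\Omega$. An inverse polynomial choice of $h$ proves (b). $\square$

*Remark 1.* Theorems 1 and 2 also exclude polynomial algorithms that return a $1/k$-optimal admissible domain on a mesh $\mathcal T_H$ of polynomial size. Indeed, $J$ can be evaluated on such a domain by Lemma 3, and (17) reduces $J^{id}$ to $J$. In particular, unless P = NP, no rule for adding and removing triangles, computable in polynomial time, reaches such a domain in polynomially many steps for all data.

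*Remark 2.* The discontinuities of the data play no role in Theorems 1 and 2(a). Fix $s$ and convolve $f,g$ with a $C^s$ spline of inverse polynomial width. This changes $J$ by at most $C$ times the $L^2$ change of the data. Then multiply $f,g$ by an inverse polynomial factor and $\lambda$ by its square. The new data lie in the unit ball of $C^s$.

### 4.3 The discrete problem

Trying all domains solves (6) with $2^{C/h^2}$ evaluations of the functional. We show that only the constant can be improved.

**Theorem 3.** *Assume ETH and fix $1\le N\le\infty$. There is $c_*>0$ such that no algorithm solves (6), for $J_h$ or for $J_h^{id}$, in time $2^{c_*/h^2}$ times a polynomial in the length of the input. Here the input consists of $h$, $M$ and, at each time step, P1 data of arbitrary sign with rational nodal values.*

*Proof (of Theorem 3).* Let $G$ have $n=m^2$ vertices and edge set $E$. Inside one triangle of $\mathcal T_1$, affine coordinates identify $\mathcal T_h$ with part of the lattice $\mathbf Z^2$, with edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. Choose $h$ with $1/h\le Cm$, small enough that this triangle contains $\Pi=[-1,4m+1]^2$ in its interior and that $C_0h^2(4m+1)^2\le1$.

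Let $Y$ be the comb formed by the nodes of $[0,4m]^2$ whose first coordinate is $0$ or whose second coordinate is a multiple of $4$. Identify the vertices of $G$ with
$$V=\{(4p,4q+1):1\le p\le m,\ 0\le q<m\}.$$
Enumerate $Y\cup V$ as $i_1,\dots,i_M$ and take $M$ time steps. Then (10) holds.

Let $\theta_i$ be $1$ if the node $i$ belongs to $\Omega$ and $0$ otherwise, and let $e_i$ be the $i$-th coordinate vector. We have the exact identity
$$\theta_i=(\mathcal B\,\mathcal B_\Omega^{-1}e_i)_i.$$
Hence the function
$$\Psi(\Omega)=-(n+1)\sum_{i\in Y}\theta_i-\sum_{i\in V}\theta_i+\Theta\sum_{ij\in E}(\mathcal B_\Omega^{-1})_{ij}$$
equals $\sum_k\gamma^k\cdot\mathcal B_\Omega^{-1}e_{i_k}$, with vectors $\gamma^k$ independent of $\Omega$. We claim that, for $\Theta=C^M$,
$$\min_{\mathcal O_h^N}\Psi=-(n+1)|Y|-\alpha(G). \tag{18}$$

If a node of $Y$ is missing, then $\Psi>-(n+1)|Y|$. If $Y\subset\Omega$, Lemma 4 gives $\Theta(\mathcal B_\Omega^{-1})_{ij}\ge\theta_i\theta_j$ for $i,j\in V$. The lower bound in (18) then follows from (16).

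For the upper bound, let $I$ be a largest independent set, and keep exactly the triangles with a vertex in $Y\cup I$. A node $(4p,4q+1)\notin I$ is a vertex of the discarded triangle whose other vertices are $(4p,4q+2)$ and $(4p-1,4q+2)$. So it is not in $\Omega$, and $\Psi$ takes the value in (18).

This domain lies in $\mathcal O_h^1$. Its complement contains the closure of $\mathcal C\setminus\Pi$ and the strips $[1,4m+1]\times[4q+2,4q+3]$, which together form a connected set. Every other discarded triangle has a vertex in that set.

Now choose $f^k$ so that $F^k=\Lambda^ke_{i_k}$ in (11), with $\Lambda\ge2$. Since $\mathcal B_\Omega^{-1}\mathcal M$ is a contraction in $L^2$,
$$|\Lambda^{-k}u^k-\mathcal B_\Omega^{-1}e_{i_k}|\le Ch^{-2}/\Lambda.$$
For $\Lambda$ large, $\sum_k\Lambda^{-k}\gamma^k\cdot u^k$ is therefore within $1/10$ of $\Psi$ on all of $\mathcal O_h$. This sum equals $J_h$ if $\lambda=0$ and $\Delta t\,\mathcal Mg^k=-\Lambda^{-k}\gamma^k$.

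For $J_h^{id}$, define the target by $\Delta t\,\mathcal Au_d^k=-\Lambda^{-k}\gamma^k$ and multiply $f$ by a small $\delta$. As in (17), $J_h^{id}$ is then a known constant plus $\delta J_h$, with an error less than $\delta/10$.

The numbers $\Theta,\Lambda,\delta$ and all the data can be chosen with polynomially many digits. So solving (6) gives $\alpha(G)$. Since $h^{-2}\le Cn$, the theorem follows from Section 2.1. $\square$

## 5 Nonnegative data and any number of holes: A numerical approach

In this section $N=\infty$, the functional is (2), $0\le\lambda\le1$ and $0\le f,g\le1$. We assume (10).

### 5.1 Preliminaries

The first lemma is a form of the strong subadditivity of capacities [10]. For heat flow on graphs it was used in [11] to analyze greedy selection of Dirichlet nodes.

**Lemma 5.** *For open sets $A,B\subset\mathcal C$,*
$$J(A\cup B)+J(A\cap B)\le J(A)+J(B). \tag{19}$$
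*The same holds for $J_h$ and sets of triangles. Moreover, $u_{h,\Omega}$ is nonnegative and increases with $\Omega$.*

*Proof (of Lemma 5).* For any set $\gamma$,
$$\mathbf 1_{\{\gamma\subset A\cup B\}}+\mathbf 1_{\{\gamma\subset A\cap B\}}\ge\mathbf 1_{\{\gamma\subset A\}}+\mathbf 1_{\{\gamma\subset B\}}.$$
By (7), the state is a nonnegative superposition of such indicators. By (11) and Lemma 4, so is the discrete state, with $\gamma$ a set of triangles. Here we use that an interior node lies in $\Omega$ exactly when all its triangles are kept. The area satisfies (19) with equality. $\square$

Next we show that fine details of a domain can be removed at little cost.

**Lemma 6.** *Let $h\le H$ and $\Omega\in\mathcal O_h$. Let $w\in X_h$ solve $a(w,v)=\int v$ for all $v\in X_h$. Let $\Omega'\in\mathcal O_H$ consist of the triangles $\tau\in\mathcal T_H$ with $\max_\tau w>H^{2/3}$. Then*
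$$J_h(\Omega')\le J_h(\Omega)+CH^{2/3}.$$

*Proof (of Lemma 6).* We have $w\ge0$ and $\|\nabla w\|_{L^2}\le C$. Fix $\tau\in\mathcal T_H$ and $x_0\in\tau$, and note that $\operatorname{diam}\tau<2H$. Let $B_\tau$ be the disc of centre $x_0$ and radius $6H$. Let $\bar w$ be the mean of $w$ on $B_\tau$, and put $E_\tau=\|\nabla w\|_{L^2(B_\tau)}$.

Since $w=0$ on $\tau\setminus\Omega$, Poincaré's inequality gives $|\tau\setminus\Omega|\,\bar w^2\le CH^2E_\tau^2$. By Fubini's theorem and the one-dimensional Sobolev inequality, $w\le\bar w+CE_\tau$ on some circle about $x_0$ with radius in $(2H,3H)$. The oscillation of an affine function on a mesh triangle is at most $C$ times the $L^2$ norm of its gradient there. So the same bound holds at the ends of the fine edges that meet the circle.

Let $q=I_h|x-x_0|^2$. Affine functions are discrete harmonic, so (9) gives
$$a(q,\varphi_i)=-\sum_{j\sim i}\omega_{ij}|x_j-x_i|^2\le-c\int\varphi_i$$
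at interior nodes $x_i$. We apply the maximum principle to $w+Cq$ on the nodes of $\Omega$ inside the circle and obtain $\max_\tau w\le\bar w+CE_\tau+CH^2$. The discs $B_\tau$ have bounded overlap, so
$$\sum_\tau|\tau\setminus\Omega|\,(\max_\tau w)^2\le CH^2.$$
It follows that $|\Omega'\setminus\Omega|\le CH^{2/3}$.

It remains to compare the states. Let $U$ and $U'$ be the time integrals of $u_{h,\Omega}$ and $u_{h,\Omega\cap\Omega'}$. Summing (5) over $k$ gives $a(U,\varphi_i)\le\int\varphi_i$ at the nodes of $\Omega$, and so $U\le w$.

The same sum and the monotonicity in Lemma 5 give $a(U-U',\varphi_i)\le0$ at the nodes of $\Omega\cap\Omega'$. At all other nodes $U-U'\le w\le H^{2/3}$. Hence $U-U'\le H^{2/3}$ everywhere. Since $u_{h,\Omega\cap\Omega'}$ lies below both $u_{h,\Omega}$ and $u_{h,\Omega'}$,
$$\iint g\,(u_{h,\Omega}-u_{h,\Omega'})\le\int_{\mathcal C}(U-U')\le H^{2/3}.\qquad\square$$

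### 5.2 The level set algorithm

We replace the single domain of [6] by a function $\xi:\mathcal T_h\to[0,1]$. Each triangle is raised or lowered according to its effect on the level set of $\xi$ through it. This is the projected subgradient method for the Lovász extension of $J_h$ [22]. The method and its analysis for set functions satisfying (19) are standard [2].

Let $n$ be the number of triangles, and fix $\varepsilon\in(0,1)$.

1. Choose $H\asymp\varepsilon^{3/2}$, $h\asymp\varepsilon^{5/2}$ and $\Delta t\asymp\varepsilon$, with $h\le H$ and (10).
2. Start with $\xi\equiv1$.
3. Repeat the following $\lceil4n/\varepsilon^2\rceil$ times.

   a) Order the triangles so that $\xi(\tau_1)\ge\dots\ge\xi(\tau_n)$. Put $S_k=\{\tau_1,\dots,\tau_k\}$ and $S_0=\emptyset$.

   b) Solve (5) on each $S_k$, and set $s(\tau_k)=J_h(S_k)-J_h(S_{k-1})$.

   c) Replace $\xi$ by $\xi-\varepsilon s/4$, truncated to $[0,1]$.
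4. Let $\Omega$ be the best of all the sets $S_k$ encountered. Return the domain $\Omega_\varepsilon=\Omega'$ of Lemma 6.

### 5.3 Convergence

**Theorem 4.** *Under the assumptions of this section, the algorithm solves (5) at most $C\varepsilon^{-12}$ times, and*
$$J(\Omega_\varepsilon)\le\mathcal I^\infty+C\varepsilon.$$
*The complement of $\Omega_\varepsilon$ has at most $C\varepsilon^{-3}$ components. For rational data this gives a polynomial method for (4) with $N=\infty$.*

*Proof (of Theorem 4).* Let $S$ minimize $J_h$, and let $\chi$ be its indicator. For $\tau_k\in S$, (19) gives $s(\tau_k)\le J_h(S\cap S_k)-J_h(S\cap S_{k-1})$. Summing, $s\cdot\chi\le\mathcal I_h^\infty$.

Summation by parts shows that $s\cdot\xi$ is a convex combination of $J_h(S_0),\dots,J_h(S_n)$, so $s\cdot\xi\ge J_h(\Omega)$. Both terms of (2) are monotone in the domain and bounded by $1$, so $\sum_\tau|s(\tau)|\le2$.

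Truncation does not increase the Euclidean distance to $\chi$. Therefore each iteration satisfies
$$|\xi_{\rm new}-\chi|^2\le|\xi-\chi|^2-\frac\varepsilon2\big(J_h(\Omega)-\mathcal I_h^\infty\big)+\frac{\varepsilon^2}4.$$
Initially $|\xi-\chi|^2\le n$. Summing over the iterations gives $J_h(\Omega)\le\mathcal I_h^\infty+\varepsilon$.

We now compare $\mathcal I_h^\infty$ with $\mathcal I^\infty$. Given an open set $A$, let $A_l$ consist of the triangles of $\mathcal T_{2^{-l}}$ contained in $A$. These domains increase and exhaust the compact subsets of $A$, so $J(A_l)\to J(A)$ by (7). Apply Lemmas 6 and 3 to $A_l$, with $H$ fixed and with auxiliary mesh and time steps tending to zero subject to (10). This gives $\min_{\mathcal O_H}J\le J(A_l)+CH^{2/3}$. Using Lemma 3 once more,
$$\mathcal I_h^\infty\le\min_{\mathcal O_H}J_h\le\mathcal I^\infty+C(H^{2/3}+h/H+\Delta t)\le\mathcal I^\infty+C\varepsilon.$$
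Finally, Lemmas 3 and 6 give $J(\Omega_\varepsilon)\le J_h(\Omega)+C\varepsilon$, which proves the error bound.

The two counts follow from $n\le C\varepsilon^{-5}$ and $\sharp\mathcal T_H\le C\varepsilon^{-3}$. For rational data and rational $\varepsilon$, each value of $J_h$ is a rational computable in polynomial time. Each value of $\xi$ is a sum of polynomially many numbers of polynomial length. The number $J_h(\Omega_\varepsilon)$ approximates $\mathcal I^\infty$ within $C\varepsilon$. $\square$

For almost every price of area, the shapes converge as well.

**Proposition 1.** *Fix $f,g$ as above. For almost every $\lambda\in(0,1)$ there is $C_\lambda$, depending also on $f$ and $g$, such that any two open sets with $J\le\mathcal I^\infty+\varepsilon$ satisfy $|A\triangle B|\le C_\lambda\sqrt\varepsilon$. Consequently $\Omega_\varepsilon$ converges in measure, with error $O(\sqrt\varepsilon)$, to the common limit of all minimizing sequences.*

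*Proof (of Proposition 1).* The function $\mathcal I(\lambda)=\mathcal I^\infty$ is concave and Lipschitz on $\mathbf R$. So for almost every $\lambda$ there is $K_\lambda$ such that
$$2\mathcal I(\lambda)-\mathcal I(\lambda-\delta)-\mathcal I(\lambda+\delta)\le K_\lambda\delta^2\qquad\text{for all }\delta>0.$$
Test the price $\lambda-\delta$ with $A\cup B$ and the price $\lambda+\delta$ with $A\cap B$. By (19),
$$\mathcal I(\lambda-\delta)+\mathcal I(\lambda+\delta)\le2\mathcal I(\lambda)+2\varepsilon-\delta|A\triangle B|.$$
Taking $\delta=\sqrt\varepsilon$ gives the estimate. The last assertion follows from the completeness of $L^1$. $\square$

## 6 Conclusions

For the functional (2) with a nonnegative source, two conditions together give a polynomial method: the weight is nonnegative and the number of holes is free. Unless P = NP, neither can be dropped. The identification functional with general targets is hard whether or not the holes are counted. These obstructions belong to the continuous problem, so a better discretization cannot remove them.

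The lower bounds concern the worst case. Their data vary on fine scales, and the targets are not assumed to be attainable. They are therefore compatible with the fast convergence observed in [6] for exact targets. The exponents in Theorem 4 have not been optimized, and we make no claim about the practical speed of the algorithm.

We do not know whether Theorem 1 holds for the stationary problem of [8], or whether Theorem 4 holds with a prescribed area in place of a price.

## References

1. Angeris, G., Vučković, J., Boyd, S.: Convex restrictions in physical design. *Sci. Rep.* 11, 12976, (2021).
2. Bach, F.: Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.* 6, 145–373, (2013).
3. Banakh, T., Jabłońska, E., Jabłoński, W.: The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbf R^n$. *Topol. Methods Nonlinear Anal.* 54, 247–256, (2019).
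4. van den Berg, M., Le Gall, J.-F.: Mean curvature and the heat equation. *Math. Z.* 215, 437–464, (1994).
5. Bouchitté, G., Fragalà, I.: A duality theory for non-convex problems in the calculus of variations. *Arch. Ration. Mech. Anal.* 229, 361–415, (2018).
6. Cea, M., Zuazua, E.: Finite element approximation of 2D parabolic optimal design problems. In: *Numerical Mathematics and Advanced Applications*, Springer, Berlin, (2006).
7. Chambolle, A., Mazari-Fouquer, I., Privat, Y.: Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems. arXiv:2306.14577, (2023).
8. Chenais, D., Zuazua, E.: Finite element approximation for elliptic shape-optimization problems. *C. R. Math. Acad. Sci. Paris* 338, 729–734, (2004).
9. Chipot, M., Dal Maso, G.: Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem. *Adv. Math. Sci. Appl.* 1, 47–81, (1992).
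10. Choquet, G.: Theory of capacities. *Ann. Inst. Fourier* 5, 131–295, (1954).
11. Clark, A., Alomair, B., Bushnell, L., Poovendran, R.: Minimizing convergence error in multi-agent systems via leader selection: a supermodular optimization approach. arXiv:1306.4949, (2013).
12. Deckelnick, K., Herbert, P. J., Hinze, M.: Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions. arXiv:2310.15078, (2023).
13. Deckelnick, K., Herbert, P. J., Hinze, M.: Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space. arXiv:2603.02812, (2026).
14. Dupont, T., Scott, R.: Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463, (1980).
15. Fukushima, M., Oshima, Y., Takeda, M.: *Dirichlet Forms and Symmetric Markov Processes*. 2nd ed., de Gruyter, Berlin, (2011).
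16. Garey, M. R., Johnson, D. S.: The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32, 826–834, (1977).
17. Garey, M. R., Johnson, D. S.: *Computers and Intractability*. Freeman, San Francisco, (1979).
18. Garg, N., Vazirani, V. V., Yannakakis, M.: Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 3–20, (1997).
19. Grisvard, P.: *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, (1985).
20. Hanan, M.: On Steiner's problem with rectilinear distance. *SIAM J. Appl. Math.* 14, 255–265, (1966).
21. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530, (2001).
22. Lovász, L.: Submodular functions and convexity. In: *Mathematical Programming: The State of the Art*, Springer, Berlin, 235–257, (1983).
23. Nadler, S. B.: *Continuum Theory: An Introduction*. Dekker, New York, (1992).
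24. Šverák, V.: On optimal shape design. *J. Math. Pures Appl.* 72, 537–551, (1993).
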